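# Longitudinal Divergence Bounds Beyond Inducing Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders for longitudinal data place an additive Gaussian process (GP) prior on the latent space and are trained with an upper bound on the KL divergence to that prior. For $N$ samples and $M$ inducing points, the standard bound exceeds the divergence by a gap $\Delta$ that is no larger than the gap induced by Titsias' bound. We show that, under boundedness conditions, later refinements of sparse GP bounds all retain a fixed fraction of $\Delta$, and we derive two bounds that do not. The first is in closed form, has gap at most $2\Delta^{3/2}$ for every inducing set, and adds only $\tilde{\mathcal O}(N)$ operations. The exponent $3/2$ is optimal unless triangles in sparse graphs can be counted in near-linear time. The second applies when visit counts, amplitudes and encoder variances are bounded. For any fixed $\varepsilon>0$, its gap is at most $\varepsilon$ times that of the best inducing set of size $M$, at an expected cost of $\tilde{\mathcal O}(NM+M^3)$ rather than $\mathcal O(NM^2)$. Both bounds hold with certainty, for all designs and length-scales.

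## 1 Introduction

Longitudinal studies follow many subjects over time and record covariates such as age, sex, clinic and time since diagnosis. Samples from one subject are correlated, and so are samples from different subjects who share a clinic or an age. The longitudinal variational autoencoder (L-VAE) of Ramchandran et al. (2021) describes both kinds of dependence with an additive GP prior. Its objective contains a KL divergence between two $N$-dimensional Gaussians, and direct evaluation takes cubic time.

Ramchandran et al. (2021) treat the subject-specific covariance exactly and approximate the shared covariance with inducing points. Their Theorem 1 states that, whatever the inducing points, the resulting upper bound is at least as tight as the one obtained from Titsias (2009). The bound has been reused in later longitudinal models (Öğretir et al., 2022; Sinelnikov et al., 2024). However, its gap can grow linearly in $N$ when a shared component has many categories or a short length-scale. We ask how much of this gap can be removed at comparable cost while keeping a guaranteed bound.

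**Related work.** Artemev et al. (2021) replaced the trace penalty of Titsias (2009) with a smaller, spherical one. Titsias (2025) and Bui et al. (2025) obtained a diagonal penalty, Bui and Titsias (2025) a block-diagonal penalty, and Hoxha and Paulin (2026) improved the choice of blocks. These are the tightest bounds of comparable cost known to us, and they transfer directly to L-VAE. All of them keep the low-rank approximation of the inverse covariance. Artemev et al. (2021) also tighten the quadratic term, using conjugate gradients at quadratic cost. Burt et al. (2020) relate the gap of sparse GP bounds to the tail of the spectrum.

Stochastic trace estimation gives accurate log-determinants (Wenger et al., 2022) and has been developed for additive GPs (Zou et al., 2023; Wagner et al., 2025) and crossed random effects (Kündig and Sigrist, 2025). Such estimates can fall on either side of the true value. Basis function and neighbour approximations (Timonen and Lähdesmäki, 2021; Shi et al., 2025) modify the prior rather than bound the divergence to it.

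We use several known tools. Moment bounds for determinants and inverses are due to Bai and Golub (1997). Local expansions of the Gaussian kernel underlie the fast Gauss transform (Greengard and Strain, 1991) and process convolutions (Higdon, 2002). Jin et al. (2024) estimate graph spectra deterministically by discarding small entries and then computing moments. Randomised coordinate descent was analysed by Leventhal and Lewis (2010), and its output can be certified with the residual bound of Gibbs and MacKay (1997). Our lower bound adapts the reduction from triangles to spectral sums of Musco et al. (2018).

**Table 1:** Upper bounds on the divergence. Here $n_p$ is the number of samples of subject $p$, and $\Delta_M\le\Delta$ for every inducing set of size $M$. Starred entries need the boundedness conditions of Proposition 1 or Theorem 2.

| Bound | Gap | Order of cost |
|---|---|---|
| Titsias (2009) | at least $\Delta$ | $NM^2$ |
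| Ramchandran et al. (2021) | $\Delta$ | $\sum_p n_p^3+NM^2$ |
| Spherical, diagonal and block penalties | $\Theta(\Delta)$* | $\sum_p n_p^3+NM^2$ |
| Theorem 1 | at most $2\Delta^{3/2}$, and at most each gap above | $\sum_p n_p^3+NM^2+\tilde{\mathcal O}(N)$ |
| Theorem 2 | at most $\varepsilon\Delta_M$* | $\tilde{\mathcal O}(NM+M^3)$* |

**Contributions.** Each L-VAE covariance component contains at most one continuous covariate. We use this to account for the correlations between subjects that inducing points leave unexplained.

- We derive a closed-form bound that is strictly tighter than the earlier ones whenever the inducing point approximation is inexact. It turns a gap $\Delta$ into at most $2\Delta^{3/2}$ (Theorem 1).
- We give an algorithm that improves on all inducing sets of a given size at once, by any prescribed constant factor, however large the gap (Theorem 2).
- We show that a larger exponent, or a sufficiently small inverse polynomial factor, would give near-linear time triangle counting (Theorem 3).

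## 2 Methods

**Problem setting.** There are $P$ subjects, subject $p$ has $n_p$ samples, and we write $N=\sum_p n_p$ and $n=\max_p n_p$. The L-VAE divergence is a sum over latent dimensions, so we consider one dimension. The encoder gives $\mathcal N(\mu,W)$ with $W\succ0$ diagonal. The prior is $\mathcal N(0,\Sigma)$, where $\Sigma=I+\sum_{r=1}^R K^{(r)}$ and

$$K^{(r)}_{ij}=a_r\,\mathbb 1[u_{ri}=u_{rj}\neq\bot]\,\exp\!\big(-(t_{ri}-t_{rj})^2/2\big).\tag{1}$$

Here $a_r\ge0$ is an amplitude, and $u_{ri}$ collects the categorical covariates of component $r$. The number $t_{ri}$ is its continuous covariate divided by the length-scale, or zero if there is none. The label $\bot$ marks a masked or missing value. This is the covariance family of Ramchandran et al. (2021), who also fix the latent noise variance at one. We put $a=\sum_r a_r$.

With $C=W+\mu\mu^T$, the divergence is

$$D_{\mathrm{KL}}=\tfrac12\big(\operatorname{tr}(\Sigma^{-1}C)+\log|\Sigma|-\log|W|-N\big).\tag{2}$$

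We split $\Sigma=K+\hat\Sigma$. The matrix $\hat\Sigma\succeq I$ holds the noise and the subject-specific components, so it is block-diagonal over subjects. The matrix $K$ holds the other components. One may also put every component in $K$ and regard each sample as its own subject. This gives $\hat\Sigma=I$ and $n=1$, which is the setting of Titsias (2009).

We count arithmetic operations, comparisons, elementary functions and draws of a uniform index as flops. A symmetric $k\times k$ eigendecomposition is charged $\mathcal O(k^3)$ flops, and $R$ is fixed. For a numerical tolerance $\eta\in(0,1]$, let

$$\Lambda=\log(2+N+a+\operatorname{tr}C+1/\eta).$$

The notation $\tilde{\mathcal O}$ hides powers of $\Lambda$, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1 Inducing point bounds

Let $S$ be a set of $M$ inducing points, with $1\le M\le N$. Let $Q=K_{XS}K_{SS}^{+}K_{SX}$ be the Nyström approximation of $K$ at the covariates $X$, and set

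$$E=K-Q\succeq0,\qquad \bar\Sigma=Q+\hat\Sigma.$$

We call a number $\ell$ a *penalty* if $\ell\ge\log|\Sigma|-\log|\bar\Sigma|$. Since $\Sigma^{-1}\preceq\bar\Sigma^{-1}$, every penalty gives an upper bound on $D_{\mathrm{KL}}$:

$$\mathcal D[\ell]=\tfrac12\big(\operatorname{tr}(\bar\Sigma^{-1}C)+\log|\bar\Sigma|+\ell-\log|W|-N\big).\tag{3}$$

The bound of Ramchandran et al. (2021) is $\mathcal D[\tau]$ with $\tau=\operatorname{tr}(\hat\Sigma^{-1}E)$. We denote its gap by

$$\Delta=\mathcal D[\tau]-D_{\mathrm{KL}}.$$

For a partition of the samples into unions of subjects $\mathcal B$, the penalty of Bui and Titsias (2025) becomes

$$\ell_{\mathrm{block}}=\sum_{\mathcal B}\log\big|I+\hat\Sigma_{\mathcal B\mathcal B}^{-1}E_{\mathcal B\mathcal B}\big|\le\tau.\tag{4}$$

It is a penalty by $\bar\Sigma\succeq\hat\Sigma$ and Fischer's inequality. The spherical and diagonal penalties, applied to $\hat\Sigma^{-1/2}E\hat\Sigma^{-1/2}$, lie between $\ell_{\mathrm{block}}$ and $\tau$.

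Optimising $S$ can only reduce $\Delta$ so far. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\hat\Sigma^{-1/2}K\hat\Sigma^{-1/2}$, and let $\psi(x)=x-\log(1+x)$. Every $S$ of size $M$ satisfies (Suppl. Sec. 2)

$$\Delta\ \ge\ \Delta_M\triangleq\tfrac12\sum_{i>M}\psi(\lambda_i).\tag{5}$$

### 2.2 A closed-form bound

The penalties above use only diagonal blocks of $E$. We instead use four moments of the whole residual:

$$m_k=\operatorname{tr}\big((\bar\Sigma^{-1}E)^k\big),\qquad c_k=\operatorname{tr}\big((\bar\Sigma^{-1}E)^k\bar\Sigma^{-1}C\big),\qquad k=1,2.$$

These involve all $N^2$ entries of $E$, but the structure of eq. (1) lets us compute them without forming $E$. Given any penalty $\ell$, define

$$\mathcal D_\star=\mathcal D\Big[\min\big\{\ell,\ m_1-\psi(\sqrt{m_2})\big\}\Big]-\frac{c_1^2}{2(c_1+c_2)},\tag{6}$$

with $0/0=0$.

**Theorem 1.** *For every inducing set $S$ and every penalty $\ell$,*

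$$D_{\mathrm{KL}}\le\mathcal D_\star\le\mathcal D[\ell]\qquad\text{and}\qquad \mathcal D_\star-D_{\mathrm{KL}}\le2\Delta^{3/2}.$$

*The inequality $\mathcal D_\star\le\mathcal D[\ell]$ is strict unless $E=0$. Given $\ell$, a number in $[\mathcal D_\star,\mathcal D_\star+\eta]$ can be computed deterministically in $\mathcal O(\sum_p n_p^3+NM^2+N\Lambda^4)$ flops.*

The proof is in Suppl. Sec. 2. The theorem places no condition on the design, the hyperparameters or the encoder.

### 2.3 Reducing the gap by an arbitrary factor

The estimate $2\Delta^{3/2}$ is informative for small gaps. Large gaps need a different argument, because the residual may then have eigenvalues on many scales.

We write the whitened shared covariance as a sum of sparse rank-one terms, and show that their squared norms control $\Delta_M$ from below. Terms of bounded norm form a well-conditioned matrix, which we handle by sparsification and polynomial approximation. If few other terms remain, we add them by a low-rank update. If many remain, no $M$ inducing points can capture them. Their contribution to $\Delta_M$ is then linear in their squared norms, while their effect on the covariance terms of eq. (2) is only logarithmic, so we can afford to discard them there.

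**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and bounds $n_p\le n$ and $W\preceq wI$. There is an algorithm that, given $M\ge1$ and $\eta$, returns a number $\mathcal D_\varepsilon$ that always satisfies*

$$D_{\mathrm{KL}}\le\mathcal D_\varepsilon\le D_{\mathrm{KL}}+\varepsilon\Delta_M+\eta.$$

*In particular, its gap is at most $\varepsilon\Delta+\eta$ for every inducing set of size $M$. The expected number of flops is*

$$\mathcal O\big((NM+M^3)\Lambda^3+N\Lambda^{c}+aN\Lambda^2\big),$$

*where $c$ and the implied constant depend only on $\varepsilon,n,w$ and $R$.*

The proof is in Suppl. Sec. 3. Randomness enters through one linear solve, whose result is verified, so there is no failure probability.

For bounded $a$, $\Lambda=\mathcal O(\log N)$ and $M=N^\theta$ with $0<\theta<1$, the algorithm is asymptotically cheaper than the $\mathcal O(NM^2)$ bound that it improves. For unbounded trajectory lengths, we can apply it with $\hat\Sigma=I$ and $n=M=1$. Since $\Delta_1\le aN/2$, this gives a gap of at most $\varepsilon aN/2+\eta$ in $\tilde{\mathcal O}((1+a)N)$ expected flops.

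### 2.4 Limits of near-linear computation

Under the conditions of Theorem 2, the smaller of our two bounds has gap at most $\min\{\varepsilon\Delta,\,2\Delta^{3/2}\}+\eta$. The next result limits further improvement, even for estimates that need not be upper bounds.

**Theorem 3.** *Fix $\theta\ge1$, $\delta>0$ and $k\ge0$. Consider inputs with $R=2$, $n_p=2$, $M=1$, $a\le3$, $\mu=0$ and $W\preceq I$. Suppose that an algorithm uses $N^\theta\Lambda^{\mathcal O(1)}$ flops on these inputs and estimates $D_{\mathrm{KL}}$ with error at most*

$$N^k\Delta^{3/2+\delta}+\eta,\qquad\text{or with error at most}\qquad N^{-8}\Delta+\eta.$$

*Then the triangles of any graph with $m$ edges can be counted in $m^\theta(\log m)^{\mathcal O(1)}$ flops.*

The proof is in Suppl. Sec. 4. The classical triangle algorithm of Alon et al. (1997) has exponent at least $4/3$, and Abboud and Vassilevska Williams (2014) conjecture that even detection requires an exponent above one. There has been recent progress on lopsided graphs (Alman and Vassilevska Williams, 2026), but we know of no near-linear algorithm.

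## 3 Comparisons

We compare with the earlier bounds analytically, first on arbitrary inputs and then on a concrete design.

### 3.1 Refined penalties

**Proposition 1.** *Let $W\succeq w_0I$ and $\kappa=\|\hat\Sigma\|\le1+an$. For every $S$ of size $M$ and every penalty $\ell$,*

$$\mathcal D[\ell]-D_{\mathrm{KL}}\ge\frac{w_0}{2\kappa}\sum_{i>M}\frac{\lambda_i}{1+\lambda_i}.\tag{7}$$

*If also $\ell\ge\gamma\tau$ for some $\gamma\in(0,1]$, then*

$$\mathcal D[\ell]-D_{\mathrm{KL}}\ge\min\Big\{\frac\gamma4,\frac{\gamma^2w_0}{2\kappa}\Big\}\,\Delta.\tag{8}$$

The proof is in Suppl. Sec. 5.

If the blocks in eq. (4) have at most $b$ samples, the eigenvalues of $\hat\Sigma_{\mathcal B\mathcal B}^{-1}E_{\mathcal B\mathcal B}$ are at most $ab$. Since $\log(1+x)\ge x/(1+x)$, eq. (8) holds with $\gamma=1/(1+ab)$. For fixed $a,b$ and $w_0>0$, the spherical, diagonal and block bounds therefore retain a fixed fraction of $\Delta$ on every input, however the blocks are chosen. Theorem 2 improves on each of them by any prescribed factor, up to the tolerance $\eta$.

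### 3.2 A multi-clinic design

Take a simple graph with $m$ edges, adjacency matrix $A_G$ and degree matrix $D_G$. Each vertex is a clinic. Each edge is a subject with one visit to each of its endpoints, so $N=2m$.

The subject-specific component has amplitude 2, and the two visits are $\sqrt{2\log2}$ length-scales apart. The shared component is a clinic effect $K=\alpha ZZ^T$, where $Z$ is the sample-by-clinic indicator matrix. Then

$$\hat\Sigma_p=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad J\triangleq Z^T\hat\Sigma^{-1}Z=\tfrac18(3D_G-A_G).\tag{9}$$

Let the graph be 3-regular, with $\alpha=1$ and $W=I$. There are $N/3$ non-zero eigenvalues $\lambda_i$, all at least $3/4$, and $\kappa=4$. By eq. (7), every bound of the form (3) with $M\le N/6$ has gap at least $N/112$. This holds even if it is given the exact log-determinant. Theorem 2 with $M=1$ gives a gap of at most $\varepsilon N+\eta$ in $\tilde{\mathcal O}(N)$ expected flops.

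## 4 Discussion

We have shown that the L-VAE divergence admits guaranteed bounds that are much tighter than inducing point bounds of comparable cost. Small gaps contract with exponent $3/2$, and gaps of any size contract by any fixed factor.

There are limitations. Theorem 2 is a complexity result: it assumes bounded visit counts and encoder variances, and its exponent $c$ is too large for direct practical use. The optimality of $3/2$ is conditional on the hardness of triangle counting, and the hard inputs have a small shared amplitude and small encoder variances. Both bounds use the full dataset, as does the theorem that they improve. We have not derived mini-batch versions or run experiments. Eq. (6), which is explicit, is the natural candidate for an empirical study.

---

# Supplementary Materials

## 1 Sparse features for the covariance functions

A row *meets* a group of columns if it has a non-zero entry in that group.

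**Lemma 1.** *Let $G$ be a sum of some of the components (1), and let $L\ge1$ be an integer. In $\mathcal O(N(L+\log N))$ flops one can construct a matrix $\Phi$ with $\mathcal O(NL)$ columns such that*

$$\|G-\Phi\Phi^T\|\le4aNe^{-L}.$$

*The columns are divided into groups of size at most $4L+1$, and every row meets at most $2R$ groups.*

*Proof.* Consider one component with unit amplitude. Samples labelled $\bot$ receive zero rows. Sort the others by label and then by $t$. Start a new run whenever the label changes or $t$ increases by more than $2\sqrt L$. Different runs receive disjoint columns, which causes an entrywise error of at most $e^{-2L}$.

Translate each run to start at zero, and define

$$\varphi_j(t)=\Big(\frac{2}{\pi L}\Big)^{1/4}e^{-(t-j/\sqrt L)^2},\qquad j\in\mathbb Z.$$

Completing the square and applying Poisson summation gives

$$\sum_j\varphi_j(t)\varphi_j(t')=e^{-(t-t')^2/2}\Big[1+2\sum_{k\ge1}e^{-\pi^2k^2L/2}\cos\big(\pi k\sqrt L(t+t')\big)\Big].$$

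The bracket is within $e^{-L}$ of one. In particular, $\|\varphi(t)\|\le\sqrt2$.

Keep only the indices with $|j-t\sqrt L|\le2L$. The discarded coordinates have squared norm at most

$$e^{-4L}\sqrt{\tfrac{2}{\pi L}}\sum_je^{-(t-j/\sqrt L)^2}\le e^{-4L}\sqrt{\tfrac{2}{\pi L}}\,\big(1+\sqrt{\pi L}\big)\le e^{-2L}.$$

The entrywise error is therefore at most $(1+2\sqrt2)e^{-L}\le4e^{-L}$.

Each row uses at most $4L+1$ consecutive indices, so it meets at most two groups of that length. A run of $k$ samples spans $\mathcal O(kL)$ indices, which one sweep locates. Finally, scale the features of component $r$ by $\sqrt{a_r}$ and concatenate. The spectral norm of the error is at most $N$ times its largest absolute entry. ∎

## 2 The closed-form bound

Write $\psi(x)=x^2\chi(x)$, where $\chi(x)=\int_0^1 t(1+tx)^{-1}dt$. On $[0,\infty)$, the function $\psi$ is increasing and 1-Lipschitz, $\chi$ is decreasing, and

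$$\frac1{2(1+x)}\le\chi(x)\le\frac12.\tag{10}$$

**Spectral form of the gap.** Let $q_1\ge\dots\ge q_N$ be the eigenvalues of $\hat\Sigma^{-1/2}Q\hat\Sigma^{-1/2}$. Since $0\preceq Q\preceq K$ and $Q$ has rank at most $M$, we have $0\le q_i\le\lambda_i$, with $q_i=0$ for $i>M$. Put

$$\mathcal I_k=\sum_i\int_{q_i}^{\lambda_i}\frac{dx}{(1+x)^k},\qquad B=\operatorname{tr}\big(C(\bar\Sigma^{-1}-\Sigma^{-1})\big)\ge0.$$

Then

$$\mathcal I_0=\tau,\qquad \mathcal I_1=\log|\Sigma|-\log|\bar\Sigma|,\qquad \mathcal I_2=\operatorname{tr}\big(\hat\Sigma(\bar\Sigma^{-1}-\Sigma^{-1})\big),$$

and subtracting eq. (2) from eq. (3) gives

$$2(\mathcal D[\ell]-D_{\mathrm{KL}})=\ell-\mathcal I_1+B.\tag{11}$$

Hence $2\Delta\ge\mathcal I_0-\mathcal I_1=\sum_i(\psi(\lambda_i)-\psi(q_i))\ge\sum_{i>M}\psi(\lambda_i)$, which is eq. (5).

**Proof of the inequalities in Theorem 1.** If $E=0$, then $\mathcal D_\star=\mathcal D[0]=D_{\mathrm{KL}}$. Suppose that $E\neq0$. Let $x_i\ge0$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $\bar\Sigma^{-1/2}E\bar\Sigma^{-1/2}$. Set

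$$\nu_i=v_i^T\bar\Sigma^{-1/2}C\bar\Sigma^{-1/2}v_i>0,\qquad A=\sum_i\psi(x_i),\qquad\rho=\sqrt{m_2}.$$

In this notation,

$$m_k=\sum_ix_i^k,\qquad c_k=\sum_i\nu_ix_i^k,\qquad B=\sum_i\frac{\nu_ix_i}{1+x_i},\qquad\mathcal I_1=m_1-A.$$

Since $\bar\Sigma\succeq\hat\Sigma$, we have $m_1\le\tau$, and so

$$2\Delta=(\tau-m_1)+A+B\ge A+B.\tag{12}$$

Every $x_i$ is at most $\rho$, so $\rho^2\chi(\rho)\le A\le\rho^2/2$. With eq. (10), this gives

$$\frac{A}{1+\rho}\le\psi(\rho)\le A.\tag{13}$$

The Cauchy–Schwarz inequality gives $c_1^2\le B\sum_i\nu_ix_i(1+x_i)=B(c_1+c_2)$. We also have $c_2\le\rho c_1$ and $B\le c_1$. Therefore

$$\frac{B}{1+\rho}\le\frac{c_1^2}{c_1+c_2}\le B.\tag{14}$$

By eq. (13), $m_1-\psi(\rho)$ is a penalty. Eqs. (11) and (14) then show that $\mathcal D_\star\ge D_{\mathrm{KL}}$. Since $c_1>0$, we have $\mathcal D_\star<\mathcal D[\ell]$. The lower bounds in eqs. (13) and (14) give

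$$2(\mathcal D_\star-D_{\mathrm{KL}})\le\big(A-\psi(\rho)\big)+\Big(B-\frac{c_1^2}{c_1+c_2}\Big)\le\frac{\rho}{1+\rho}\,2\Delta.$$

Finally,

$$\Big(\frac\rho{1+\rho}\Big)^2\le\frac{\rho^2}{1+\rho}\le2\psi(\rho)\le2A\le4\Delta,$$

so $\mathcal D_\star-D_{\mathrm{KL}}\le2\Delta^{3/2}$.

**Computational complexity.** Write $Q=FF^T$ with $F\in\mathbb R^{N\times M}$. The Woodbury identity gives

$$\bar\Sigma^{-1}=\hat\Sigma^{-1}-UU^T,\qquad U=\hat\Sigma^{-1}F\big(I+F^T\hat\Sigma^{-1}F\big)^{-1/2}.$$

Computing $F$, $\hat\Sigma^{-1}$, $U$ and $\mathcal D[0]$ takes $\mathcal O(\sum_pn_p^3+NM^2)$ flops. Here we use $Mn_p^2\le n_p^3+n_pM^2$.

Apply Lemma 1 to $K$ with error $\xi\le1$, and replace $E$ by $\Phi\Phi^T-FF^T$ in the four moments. Since $\|\bar\Sigma^{-1}\|\le1$ and $\|E\|\le aN$, each moment changes by at most $(2aN+1)(N+\operatorname{tr}C)\xi$. Replacing negative results by zero does not increase the error.

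On non-negative arguments, $\psi(\sqrt{m_2})$ and $c_1^2/(c_1+c_2)$ are 1-Lipschitz in each variable. Thus $L=\mathcal O(\Lambda)$ suffices to obtain $\mathcal D_\star$ within $\eta/2$. Adding $\eta/2$ gives a number in the required interval.

It remains to compute the modified moments. Substitute $\bar\Sigma^{-1}=\hat\Sigma^{-1}-UU^T$ and $C=W+\mu\mu^T$, and expand. This gives a bounded number of traces of two kinds.

*Traces containing $YY^T$ for some $Y\in\{U,F,\mu\}$.* By cyclicity, such a trace equals $\operatorname{tr}(Y^T\Pi Y)$. Here $\Pi$ is a bounded product of block-diagonal matrices, factored matrices of rank at most $M$, and copies of $\Phi\Phi^T$. Applying the factors to $Y$ in turn costs $\mathcal O(M\sum_pn_p^2+NM^2+NML)$.

*The other traces.* These are $\operatorname{tr}H_0$, $\operatorname{tr}H_0^2$, $\operatorname{tr}H_1$ and $\operatorname{tr}(H_0H_1)$, where

$$H_0=\Phi^T\hat\Sigma^{-1}\Phi,\qquad H_1=\Phi^T\hat\Sigma^{-1}W\hat\Sigma^{-1}\Phi.$$

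Each pair of samples from one subject contributes to $\mathcal O(L^2)$ entries of these matrices. We list the contributions and merge equal index pairs by radix sort. This gives both matrices and all four traces in $\mathcal O(L^2\sum_pn_p^2)$ flops.

Since $L^2n_p^2\le n_p^3+n_pL^4$ and $ML\le M^2+L^2$, the total is $\mathcal O(\sum_pn_p^3+NM^2+N\Lambda^4)$. ∎

## 3 Proof of Theorem 2

In this section, constants may depend on $\varepsilon,n,w$ and $R$ only. Put

$$g=2Rn,\qquad \beta=\frac{\varepsilon}{16g},\qquad K'=\hat\Sigma^{-1/2}K\hat\Sigma^{-1/2},\qquad V=\hat\Sigma^{-1/2}W\hat\Sigma^{-1/2}.$$

The matrix $V$ is block-diagonal, and $0\preceq V\preceq wI$. For $Y\succeq0$, define

$$\mathcal F(Y)=\log|I+Y|+\operatorname{tr}\big(V(I+Y)^{-1}\big).$$

Then

$$2D_{\mathrm{KL}}=\mathcal F(K')+\mu^T\Sigma^{-1}\mu+\log|\hat\Sigma|-\log|W|-N.\tag{15}$$

The last three terms are computed directly. We estimate the first two with certified errors.

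**Step 1: features.** Choose $L=\mathcal O(\Lambda)$ so that $\xi=4aNe^{-L}$ satisfies

$$\big((1+w)N+\|\mu\|^2\big)\xi\le\eta/4.\tag{16}$$

Apply Lemma 1 to $K$ and form $\hat\Sigma^{-1/2}\Phi$. Within each column group, apply an orthogonal transformation that diagonalises the group's Gram matrix. Delete zero columns and call the result $\Psi$. This takes $\mathcal O(N\Lambda^3)$ flops.

Columns of $\Psi$ in the same group are orthogonal. Each row meets at most $g$ groups, so it has at most $s=g(4L+1)$ non-zero entries. Moreover, $\|K'-\Psi\Psi^T\|\le\xi$, and hence

$$|\mathcal F(K')-\mathcal F(\Psi\Psi^T)|\le(1+w)N\xi.\tag{17}$$

Order the columns by their squared norms $d_1\ge d_2\ge\dots$, and set $d_j=0$ beyond the last column. Applying Cauchy–Schwarz in each row, across the groups that it meets, gives

$$\|\Psi v\|^2\le g\sum_{\text{groups }\mathcal G}\|\Psi_{\mathcal G}v_{\mathcal G}\|^2=g\sum_jd_jv_j^2.\tag{18}$$

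**Step 2: a computable error budget.** Let

$$h_0=2g(M+1),\qquad T=\sum_{j>h_0}\psi(d_j).$$

We claim that

$$T\le8g(2\Delta_M+N\xi).\tag{19}$$

Let $\tilde\lambda_i$ be the $i$th largest eigenvalue of $\Psi\Psi^T$, extended by zeros. Suppose that $k=2gi$ and $d_k>0$. Normalise the first $k$ columns to unit length. Their Gram matrix has trace $k$ and, by eq. (18), norm at most $g$. Its eigenvalues below $1/2$ sum to at most $k/2$, so at least $k/(2g)=i$ eigenvalues are at least $1/2$.

There is therefore an $i$-dimensional space of vectors $v$, supported on the first $k$ coordinates, on which

$$\|\Psi v\|^2\ge\tfrac12\sum_jd_jv_j^2\ge\tfrac12d_k\|v\|^2.$$

The Courant–Fischer theorem gives $\tilde\lambda_i\ge d_{2gi}/2$. This also holds when $d_{2gi}=0$. Since $\chi$ is decreasing, $\psi(x)\le4\psi(x/2)$, and so

$$T\le2g\sum_{i>M}\psi(d_{2gi})\le8g\sum_{i>M}\psi(\tilde\lambda_i).$$

Weyl's inequality gives $\tilde\lambda_i\le\lambda_i+\xi$ for $i\le N$, and $\psi$ is 1-Lipschitz. This proves eq. (19).

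**Step 3: heavy columns.** Fix a constant $\vartheta\ge1$ such that

$$w+\log(1+x)\le\tfrac\beta4\psi(x)\qquad\text{for all }x\ge\vartheta,\tag{20}$$

and set

$$h=h_0+\Big\lceil\frac{4h_0\,(w+\log(1+d_1))}{\beta\,\psi(\vartheta)}\Big\rceil.$$

Since $d_1\le aN+1$, we have $h=\mathcal O(M\Lambda)$. Call column $j$ *light* if $j>h$ and $d_j\le\vartheta$, and *heavy* otherwise. Let $\Psi_0$ hold the light columns and $\Psi_1$ the heavy ones. We estimate

$$\Gamma=\mathcal F(\Psi\Psi^T)-\mathcal F(\Psi_0\Psi_0^T)$$

with error at most $\beta T/2+\eta/4$.

*Case $d_{h+1}>\vartheta$.* All heavy columns now have $d_j>\vartheta$. Add them one at a time. Column $j$ raises the log-determinant by at most $\log(1+d_j)$. It lowers the inverse by a rank-one matrix of norm at most one, so it changes the trace term by at most $w$. Hence

$$|\Gamma|\le\sum_{j\text{ heavy}}\big(w+\log(1+d_j)\big).$$

By eq. (20), the terms with $j>h_0$ sum to at most $\beta T/4$. Since $T\ge(h-h_0)\psi(\vartheta)$, the definition of $h$ bounds the first $h_0$ terms by $\beta T/4$ as well. We therefore estimate $\Gamma$ by zero.

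*Case $d_{h+1}\le\vartheta$.* There are now at most $h$ heavy columns. With $G=(I+\Psi_0\Psi_0^T)^{-1}$, the determinant lemma and the Woodbury identity give

$$\Gamma=\log|I+\Psi_1^TG\Psi_1|-\operatorname{tr}\big[(I+\Psi_1^TG\Psi_1)^{-1}\Psi_1^TGVG\Psi_1\big].\tag{21}$$

Let $u=\|\Psi_1\|_F^2\le(a+1)N$. On the set $0\preceq G\preceq I$, the right-hand side is Lipschitz in the spectral norm of $G$, with constant at most $u+2wu+wu^2$.

Eq. (18) gives $\|\Psi_0\|^2\le g\vartheta$. Consequently,

$$\tilde G=\frac1{1+g\vartheta}\sum_{k=0}^{k_0-1}\Big(I-\frac{I+\Psi_0\Psi_0^T}{1+g\vartheta}\Big)^k$$

satisfies $0\preceq\tilde G\preceq I$ and $\|G-\tilde G\|\le(g\vartheta/(1+g\vartheta))^{k_0}$. For some $k_0=\mathcal O(\Lambda)$, using $\tilde G$ in eq. (21) causes an error of at most $\eta/4$.

Each column of $\Psi_1^T\tilde G\Psi_1$ and $\Psi_1^T\tilde GV\tilde G\Psi_1$ takes $\mathcal O(k_0)$ sparse matrix–vector products, each of cost $\mathcal O(N\Lambda)$. This case therefore costs $\mathcal O(hN\Lambda^2+h^3)=\mathcal O((NM+M^3)\Lambda^3)$.

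**Step 4: light columns.** Form the sparse matrices $H=\Psi_0^T\Psi_0$ and $H'=\Psi_0^TV\Psi_0$, in $\mathcal O(N\Lambda^2)$ flops. Put $f_1(x)=x\chi(x)$ and $f_2(x)=x/(1+x)$. The determinant lemma and the Woodbury identity give

$$\mathcal F(\Psi_0\Psi_0^T)=\operatorname{tr}V+\operatorname{tr}H-\operatorname{tr}H'-\operatorname{tr}\big(Hf_1(H)\big)+\operatorname{tr}\big(H'f_2(H)\big).\tag{22}$$

Since $0\preceq H'\preceq wH$, we have $\|H'\|_F\le w\|H\|_F$. Eqs. (18) and (10) give

$$\|H\|_F^2\le g^2\sum_{j\text{ light}}d_j^2\le2(1+\vartheta)g^2T.$$

Define the constant

$$\delta_0=\frac{\beta}{4(1+w)(1+\vartheta)g^2}.$$

If we approximate $f_1(H)$ and $f_2(H)$ within $\delta_0\|H\|_F$ in Frobenius norm, then eq. (22) is evaluated within $(1+w)\delta_0\|H\|_F^2\le\beta T/2$.

Let $f$ be either function. The spectrum of $H$ lies in the fixed interval $[0,g\vartheta]$, on which $f(x)/x$ extends continuously. By the Weierstrass theorem, there is a fixed polynomial $p(x)=\sum_{k=1}^{k_1}b_kx^k$ with $|f(x)-p(x)|\le\delta_0x/2$ on that interval. Hence

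$$\|f(H)-p(H)\|_F\le\tfrac12\delta_0\|H\|_F.$$

Powers of $H$ may be dense, so we first remove its small entries. For light $i$ and $j$, let $\Omega_{ij}=|H_{ij}|/\sqrt{d_id_j}$. Each row of $\Psi_0$ has at most $s$ non-zero entries. For $v\ge0$, with absolute values taken entrywise, it follows that

$$v^T|H|v\le\big\||\Psi_0|v\big\|^2\le s\sum_jd_jv_j^2.$$

As $\Omega$ is symmetric and non-negative, $\|\Omega\|\le s$.

For $\zeta\in(0,1]$, let $H_\zeta$ retain the entries of $H$ with $\Omega_{ij}\ge\zeta$ and be zero elsewhere. It has three properties.

1. Each row has at most $s^2/\zeta^2$ non-zero entries, because each row of $\Omega$ has norm at most $s$.
2. Both $\|H\|$ and $\|H_\zeta\|$ are at most $\big\||H|\big\|\le s\vartheta$.
3. The discarded part satisfies
$$\|H-H_\zeta\|_F^2\le\zeta\sum_{i,j\text{ light}}\Omega_{ij}d_id_j\le\zeta s\sum_{j\text{ light}}d_j^2\le\zeta s\|H\|_F^2.$$

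Telescoping $H^k-H_\zeta^k$ and using properties 2 and 3 gives

$$\|p(H)-p(H_\zeta)\|_F\le\sqrt{\zeta s}\,\Big(\sum_{k=1}^{k_1}k|b_k|(s\vartheta)^{k-1}\Big)\|H\|_F.$$

Since $s=\mathcal O(\Lambda)$, some $\zeta$ with $1/\zeta=\mathcal O(\Lambda^{2k_1})$ makes this at most $\frac12\delta_0\|H\|_F$. Thus $p(H_\zeta)$ is the required approximation of $f(H)$.

The matrix $H_\zeta$ has $\mathcal O(N\Lambda)$ rows, each with $\mathcal O(\Lambda^{4k_1+2})$ non-zero entries, and $p$ has constant degree. Sparse multiplication therefore gives $p(H_\zeta)$ and the traces in eq. (22) in $\mathcal O(N\Lambda^c)$ flops, for a constant $c$.

**Step 5: the mean term.** Apply Lemma 1, with the same $L$, to the sum of all $R$ components. This gives $\tilde\Sigma=I+\Theta\Theta^T$ with $\|\Sigma-\tilde\Sigma\|\le\xi$. Hence $\tilde\Sigma_{ii}\le2+a$ and

$$|\mu^T\Sigma^{-1}\mu-\mu^T\tilde\Sigma^{-1}\mu|\le\xi\|\mu\|^2.\tag{23}$$

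For any vector $y$, let $r=\mu-\tilde\Sigma y$ and $e=r^T\tilde\Sigma^{-1}r$. Then

$$\mu^T\tilde\Sigma^{-1}\mu=2\mu^Ty-y^T\tilde\Sigma y+e,\qquad 0\le e\le\|r\|^2\le(2+a)Ne.\tag{24}$$

Start from $y=0$. Repeatedly draw $i$ uniformly and add $r_i/\tilde\Sigma_{ii}$ to $y_i$. If we maintain $\Theta^Ty$, then computing $r_i$ and making the update cost $\mathcal O(\Lambda)$.

The update reduces $e$ by $r_i^2/\tilde\Sigma_{ii}$. The conditional expectation of this reduction is at least $\|r\|^2/((2+a)N)\ge e/((2+a)N)$. After $k$ rounds of $N$ updates, we therefore have

$$\mathbb E[e]\le\|\mu\|^2\exp\big(-k/(2+a)\big).$$

After each round, compute $r$ in $\mathcal O(N\Lambda)$ flops and stop if $\|r\|^2\le\eta/4$. By eq. (24) and Markov's inequality, the probability of continuing after round $k$ is at most

$$4(2+a)N\|\mu\|^2\eta^{-1}\exp\big(-k/(2+a)\big).$$

The expected cost is thus $\mathcal O((1+a)N\Lambda^2)$. On stopping, $2\mu^Ty-y^T\tilde\Sigma y$ is within $\eta/4$ of $\mu^T\tilde\Sigma^{-1}\mu$, whichever indices were drawn.

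**Step 6: the bound.** Substitute the estimates from Steps 3–5 into eq. (15), and call the result $2\hat D$. The errors are as follows.

- The feature approximations contribute at most $\eta/4$, by eqs. (16), (17) and (23).
- Step 3 contributes at most $\beta T/2+\eta/4$.
- Step 4 contributes at most $\beta T/2$.
- Step 5 contributes at most $\eta/4$.

Hence $|2\hat D-2D_{\mathrm{KL}}|\le\beta T+3\eta/4$. Return

$$\mathcal D_\varepsilon=\hat D+\tfrac12\big(\beta T+3\eta/4\big).$$

By eqs. (19) and (16),

$$0\le\mathcal D_\varepsilon-D_{\mathrm{KL}}\le\beta T+\tfrac34\eta\le\varepsilon\Delta_M+\tfrac12\varepsilon N\xi+\tfrac34\eta\le\varepsilon\Delta_M+\eta.$$

Adding the costs of the steps completes the proof. ∎

## 4 Proof of Theorem 3

Given a graph with $m$ edges and $t_G$ triangles, use the design of Sec. 3.2 of the main text. Set $\alpha=N^{-j}$, where the constant $j\ge5$ is chosen below. Take $\mu=0$, $W=\alpha^3I$, $\eta=\alpha^4$ and any single inducing point. Then $\Lambda=\mathcal O(\log N)$.

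**The gap is of second order.** We have $\operatorname{tr}K=\alpha N$, so the terms of eq. (12) satisfy

$$\tau-m_1\le\|Q\|\operatorname{tr}E\le(\alpha N)^2,\qquad A\le\tfrac12(\alpha N)^2,\qquad B\le\alpha^3\operatorname{tr}E\le\tfrac12(\alpha N)^2.$$

Thus $\Delta\le(\alpha N)^2$.

**Triangles appear at third order.** By eq. (9), $\log|\Sigma|=\log|\hat\Sigma|+\operatorname{tr}\log(I+\alpha J)$. Since $J\succeq0$ and $\operatorname{tr}J\le N$,

$$\Big|\operatorname{tr}\log(I+\alpha J)-\alpha\operatorname{tr}J+\tfrac{\alpha^2}2\operatorname{tr}J^2-\tfrac{\alpha^3}3\operatorname{tr}J^3\Big|\le\tfrac14(\alpha N)^4.$$

We also have $0\le\operatorname{tr}(W\hat\Sigma^{-1})-\operatorname{tr}(W\Sigma^{-1})\le\alpha^4N$.

Let $s_i$ be the sum of the $i$th powers of the vertex degrees. Then

$$\operatorname{tr}J=\frac{3s_1}8,\qquad\operatorname{tr}J^2=\frac{9s_2+s_1}{64},\qquad\operatorname{tr}J^3=\frac{27s_3+9s_2-6t_G}{512}.$$

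Consequently, there is a number $D_0$, computable from the degrees in $\mathcal O(m)$ flops, with

$$\Big|D_{\mathrm{KL}}-D_0+\frac{\alpha^3t_G}{512}\Big|\le(\alpha N)^4.$$

**Recovering the count.** Let $\hat D$ be the algorithm's output. Under the first guarantee,

$$\Big|\frac{512(D_0-\hat D)}{\alpha^3}-t_G\Big|\le512\big(\alpha N^4+N^{k+3+2\delta}\alpha^{2\delta}+\alpha\big).$$

For a large enough constant $j$, the right-hand side tends to zero as $N$ grows. Under the second guarantee, take $j=5$. The middle term is then replaced by $N^{-6}/\alpha=1/N$, and the right-hand side again tends to zero.

Rounding recovers $t_G$ for all sufficiently large graphs, and smaller graphs are handled directly. ∎

## 5 Proof of Proposition 1

Let $\Delta_\ell=\mathcal D[\ell]-D_{\mathrm{KL}}$. By eq. (11), $2\Delta_\ell=(\ell-\mathcal I_1)+B$, and both terms are non-negative. Since $C\succeq w_0I\succeq(w_0/\kappa)\hat\Sigma$,

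$$B\ge\frac{w_0}\kappa\,\mathcal I_2\ge\frac{w_0}\kappa\sum_{i>M}\frac{\lambda_i}{1+\lambda_i}.$$

This proves eq. (7).

Now suppose that $\ell\ge\gamma\tau$. Integrating the inequality

$$\frac1{1+x}\le\frac\gamma2+\frac1{2\gamma(1+x)^2}$$

over the intervals $[q_i,\lambda_i]$ gives $\mathcal I_1\le\gamma\tau/2+\mathcal I_2/(2\gamma)$. Therefore

$$(\ell-\mathcal I_1)+\frac{\mathcal I_2}{2\gamma}\ge\frac{\gamma\tau}2.$$

Together with $B\ge(w_0/\kappa)\mathcal I_2$, this yields $2\Delta_\ell\ge\gamma_0\tau$, where $\gamma_0=\min\{\gamma/2,\gamma^2w_0/\kappa\}\le1$.

We also have $2\Delta_\ell\ge B$ and, by eq. (11), $2\Delta\le\tau+B$. Hence

$$4\Delta_\ell\ge\gamma_0\tau+B\ge2\gamma_0\Delta,$$

which is eq. (8). ∎
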